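# Thresholds for the Exact Solution of a Location Problem on Random Graphs

Claude

*Autonomous unpublished manuscript*

We consider the location problem of choosing $K$ vertices of a graph so as to cover the largest number of edges, when all graphs on $n$ vertices are equally likely. Cornuejols, Nemhauser and Wolsey proved that if $K\le n^\alpha$, $\alpha<1/6$, then for almost all graphs the $K$ vertices of largest degree solve both the problem and its linear programming relaxation. We determine how far each conclusion extends. Let $K=K(n)\le n/2$ be a given sequence. The $K$ vertices of largest degree, with ties broken by label, are optimal for almost all graphs if and only if $K=o((n/\ln n)^{1/3})$. We find the limiting probability at the critical order. The relaxation is exact for almost all graphs if and only if $K=o((n/\ln n)^{1/2})$. In that range the greedy and interchange algorithms are also exact for almost all graphs.

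---

In [4] Cornuejols, Nemhauser and Wolsey gave a probabilistic analysis of the location problem defined by the edge-vertex incidence matrix of a graph $G=(V,E)$, $V=\{1,\dots,n\}$. If $z(S)$ denotes the number of edges with at least one end in $S$, the problem is

$$Z=\max\{z(S): S\subseteq V,\ |S|=K\}. \tag{1}$$

After the assignment variables are eliminated, their linear programming relaxation becomes

$$Z^{LP}=\max\Big\{f(y): y\in[0,1]^V,\ \sum_v y_v=K\Big\},\qquad f(y)=\sum_{uv\in E}\min(1,y_u+y_v). \tag{2}$$

Throughout, $G$ is chosen uniformly from all graphs on $V$. A property holds *for almost all graphs* if its probability tends to one. The *degree rule* selects the $K$ vertices of largest degree, breaking ties by least label.

Theorems 2 and 3 of [4] state that, for almost all graphs, the degree rule solves (1) and (2) for all $K\le n^\alpha$, $\alpha<1/6$. Theorem 6 of [4] states that $Z<Z^{LP}$ for almost all graphs if $n/2\le K<n-(2+\delta)\log_2 n$. The values of $K$ in between were left open.

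This paper contains two main results on that range. Put
$$\kappa=(n/\ln n)^{1/2}.$$

The first result, in Section 3, is that the threshold for the degree rule is $\kappa^{2/3}$. The second, in Section 4, is that the threshold for $Z=Z^{LP}$ is $\kappa$. Thus the relaxation stays exact long after the degree rule has failed. Moreover, for almost all graphs, $Z^{LP}-Z$ is $o(K^2)$ when $K\le\kappa$, and is at least a constant times $K^2$ when $(1+\delta)\kappa\le K\le n/2$.

These thresholds concern one given sequence $K(n)$. One may instead ask for optimality for all $K\le K_0$ in the same graph. We show that the threshold for the degree rule is then $K_0=(n/\ln n)^{1/5}$. The relaxation and the greedy and interchange algorithms succeed in this sense for $K_0=o((n/\ln n)^{1/4})$.

We know of no earlier improvement of the exponent $1/6$. The proof in [4] needs degree gaps larger than $K$. Even with the sharp gap estimates of Bollobás [3, Chapter 3], it cannot pass the exponent $1/6$ for all $K$ at once, or $1/4$ for a single $K$. Manurangsi [5] uses the vertices of largest degree to obtain approximate solutions in arbitrary graphs. Typical approximation ratios for other random covering models are studied in [1] and [9]. Our main device is to study the gaps between the gains of the greedy algorithm in place of the gaps between degrees.

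The results are asymptotic and confined to the uniform model. We do not prove that the greedy and interchange algorithms fail above $\kappa$. Nor do we find the limit of $P(Z=Z^{LP})$ when $K/\kappa\to c\in(0,1]$. The black-box bound, which is the other result of [4], is not considered here.

## 1. A SUFFICIENT CONDITION FOR OPTIMALITY

Let $d(v)$ be the degree of $v$, and let $e(A,B)$ be the number of adjacent ordered pairs in $A\times B$. Then $a_S(v)=d(v)-e(v,S)$ is the number of neighbors of $v$ outside $S$. For $u\in S$ and $w\notin S$,

$$z(S-u+w)-z(S)\ge a_S(w)-a_S(u). \tag{3}$$

The *greedy algorithm* starts from the empty set and repeatedly adds a vertex that increases $z$ most. The *interchange algorithm* starts from any $K$-set and makes improving exchanges of one vertex until none remains.

Call a $K$-set $S$ *separated* if its members can be listed as $u_1,\dots,u_K$, and the other vertices as $w_1,\dots,w_{n-K}$, so that for some real $\mu$

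$$a_S(u_i)>\mu+i,\qquad a_S(w_j)<\mu-\min(j,K)\qquad\text{for all } i,j. \tag{4}$$

**LEMMA 1.** *Let $S$ be separated. Then:*

(a) *The characteristic vector of $S$ is the unique optimal solution to (2).*

(b) *$Z$ is the minimum, over $E'\subseteq E$, of $|E'|$ plus the sum of the $K$ largest degrees in $G-E'$.*

(c) *The greedy algorithm, with any tie-breaking, and the interchange algorithm, from any start, end with $S$.*

*Proof.* We use integral dual solutions, as in [4], but with a larger edge set. If $d'$ denotes degree in $G-E'$, then
$$f(y)\le |E'|+\sum_v d'(v)y_v .$$
Let $E'$ consist of the edges inside $S$ and the edges $u_iw_j$ with $j\le i$. For all $i,j$,
$$d'(u_i)\ge a_S(u_i)-i>\mu>a_S(w_j)+\min(j,K)\ge d'(w_j).$$
So the upper bound on $f$ is maximized only at the characteristic vector of $S$, where it equals $z(S)$. This proves (a) and (b).

Suppose $S'\subset S$ and $r=K-|S'|\ge1$. Some $u_i\notin S'$ has $i\ge r$, and then $a_{S'}(u_i)>\mu+r$. Every $w\notin S$ has $a_{S'}(w)\le a_S(w)+r<\mu+r$. Hence the greedy algorithm never leaves $S$.

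Now suppose $|S'|=K$ and $r=|S-S'|\ge1$. There are $u_i\notin S'$ and $w_j\in S'$ with $i,j\ge r$. Then
$$a_{S'}(u_i)\ge a_S(u_i)-r>\mu>a_S(w_j)+r\ge a_{S'}(w_j),$$
and (3) gives an improving exchange. ∎

The *greedy order* $v_1,\dots,v_n$ is obtained by running the greedy algorithm until all vertices are chosen, breaking ties by least label. Let $m_1\ge m_2\ge\cdots$ be the successive gains.

**LEMMA 2.** *If $2K\le n$ and $|m_t-m_K|>3|t-K|$ for all $t\le 2K$, $t\ne K$, then $S=\{v_1,\dots,v_K\}$ is separated.*

*Proof.* Take $\mu=m_K-2$, $u_i=v_{K+1-i}$ and $w_j=v_{K+j}$. Each selection lowers the gain of any other vertex by at most one. Therefore
$$a_S(u_i)\ge m_{K+1-i}-(i-1)\ge\mu+2i .$$
With $p=\min(j,K)$ we also have $a_S(w_j)\le m_{K+p}+p-1<\mu+1-2p\le\mu-p$. ∎

## 2. VERTICES OF LARGE DEGREE IN RANDOM GRAPHS

Let $d_1\ge\cdots\ge d_n$ be the degrees. We write $X_n=O_P(x_n)$ if $X_n/x_n$ is bounded in probability. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $B_l$ be binomial with parameters $l$ and $1/2$. For $l\sim n$ and integers $x$ with $s=(2x-l)/\sqrt l=O(\sqrt{\ln n})$, the de Moivre–Laplace estimates give, uniformly,

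$$P(B_l=x)\sim 2\varphi(s)/\sqrt l,\qquad P(B_l\ge x)\sim 1-\Phi(s). \tag{5}$$

For almost all graphs,

$$|d(v)-n/2|\le\sqrt{n\ln n}\quad\text{for all } v, \tag{6}$$

$$\big|e(A,B)-|A||B|/2\big|\le 5x^{3/2}\sqrt{\ln n}\quad\text{whenever } |A|,|B|\le x. \tag{7}$$

Both follow from Hoeffding's inequality. For (7), there are at most $(n+1)^{2x}$ pairs for each integer $x\ge1$, and each fails with probability at most $2n^{-8x}$.

The next lemma is a known consequence of the enumeration theorem of McKay and Wormald [7].

**LEMMA 3.** *A property that holds with probability $1-o(1)$ for $n$ independent copies of $B_{n-1}$ holds for $(d(1),\dots,d(n))$ for almost all graphs.*

*Proof.* Let $(x_i)$ be integers with even sum and mean $\bar x$ that satisfy the bounds in (6). Put $p=\bar x/(n-1)$ and $N=\binom n2$. By [7], the number of graphs with these degrees is, uniformly,
$$(\sqrt2+o(1))\,e^{1/4-\zeta^2}\big(p^p(1-p)^{1-p}\big)^N\prod_i\binom{n-1}{x_i},\qquad \zeta=\frac{\sum_i(x_i-\bar x)^2}{2p(1-p)(n-1)^2}.$$
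The probability of $(x_i)$ in the graph model, divided by its probability in the independent model, is therefore at most
$$2\big(2p^p(1-p)^{1-p}\big)^N=2\exp O\big(n^2(p-1/2)^2\big).$$
In the graph model $p-1/2=O_P(1/n)$, so this ratio is $O_P(1)$. ∎

Define $\psi$ by $1-\Phi(\psi(u))=u$, and put $\sigma_i=(n/\ln(2n/i))^{1/2}$.

**LEMMA 4.**

(a) *For almost all graphs, uniformly for $n^{1/10}\le i\le 3n/4$,*
$$d_i=n/2+\tfrac12\sqrt n\,\psi(i/n)+o(\sigma_i).$$

(b) *If $h$ is fixed and $k=\min(K,n-K)\ge n^{1/4}$, then $d_{K+1-h}-d_{K+h}=O_P(1+\sigma_k/k)$.*

(c) *If $K_0\le n^{1/4}$ and $K_0/\kappa^{2/5}\to\infty$, then the number of even $K\in[K_0/2,K_0]$ with $d_K-d_{K+1}\le\sqrt{K_0}$ tends to infinity in probability.*

*Proof.* By Lemma 3 we may use independent degrees. Then we can write
$$d_i=\max\{x:P(B_{n-1}\ge x)\ge U_i\},\qquad U_i=\frac{\eta_1+\dots+\eta_i}{\eta_1+\dots+\eta_{n+1}},$$
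where the $\eta_i$ are independent exponential variables of mean one. With probability $1-o(1)$, we have $U_i\sim i/n$ and $1-U_i\sim 1-i/n$ uniformly for $k_i=\min(i,n-i)\ge n^{1/10}$.

Since $u|\psi'(u)|=\Theta((\ln(2/u))^{-1/2})$ for $u\le3/4$, part (a) follows from (5).

Again by (5), each integer strictly between $d_{i+1}$ and $d_i$ has binomial probability of order $k_i/(n\sigma_{k_i})$. These probabilities sum to at most $U_{i+1}-U_i$. Hence
$$d_i-d_{i+1}\le 1+O(\eta_{i+1}\sigma_{k_i}/k_i),$$
which gives (b).

For (c), it suffices to count the even $K\in[K_0/2,K_0]$ with $\eta_{K+1}\le cK_0^{3/2}/\kappa$, where $c>0$ is a small constant. This count is binomial, and its mean has order $K_0^{5/2}/\kappa\to\infty$. ∎

We next make selected degrees exactly independent. Let $k$ be an integer with $n^{1/10}\le k\le2\kappa$. Let $T$ be the largest integer with $P(B_{n-1}\ge T)\ge3k/n$, and put $T_0=T-2k$. Then $T-n/2=\Theta(\sqrt{n\ln n})$. By (5), for $l=n-O(k)$ and $x=T+O(\kappa)$,

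$$P(B_l\ge x)=\Theta(k/n),\qquad P(B_l=x)=\Theta(k/(n\kappa)). \tag{8}$$

Let $\mathcal E$ be the event that (6) holds and that

- at least $2k$ vertices have degree at least $T$;
- at most $Mk$ vertices have degree at least $T_0$;
- at most $M'k$ vertices have degree at least $T_0-Mk$.

By (8) and Lemma 3, absolute constants $M\ge2$ and then $M'$ can be chosen so that $P(\mathcal E)\to1$.

For a set $J$ with $|J|\le Mk$, define
$$L=\{x\notin J:\ x\text{ has degree less than }T_0-|J|\text{ in }G-J\},\qquad U=V-J-L.$$
These sets depend only on $G-J$. Every vertex of $L$ has degree less than $T_0$ in $G$. Call $J$ *tame* if $|J\cup U|\le(M+M')k$. On $\mathcal E$, every $J$ with $|J|\le Mk$ is tame.

To *expose around $J$* is to reveal all adjacencies except those between $J$ and $L$. This reveals the degrees of the vertices in $U$. The variables $e(v,L)$, $v\in J$, are then independent copies of $B_{|L|}$. If $J$ is tame, $d(v)-e(v,L)$ is a known number of size $O(k)$.

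The following lemma is the main estimate.

**LEMMA 5.** *Let $(m_t)$ be either the greedy gains or the ordered degrees. There is an absolute constant $C$ such that, for large $n$, all integers $t,j\ge1$ with $t+j\le2k$, and all $s\ge1$,*
$$P(\mathcal E,\ m_t-m_{t+j}\le s)\le\Big(\frac{Csk}{j\kappa}\Big)^j .$$

*Proof.* Both orders repeatedly choose a remaining vertex of largest score $d(v)-\gamma e(v,S)$, where $S$ is the set already chosen. Here $\gamma=1$ for the greedy order and $\gamma=0$ for the degree order. On $\mathcal E$ the first $2k$ chosen scores are at least $T_0$.

Fix a set $J$ of size $j$ and expose around it. We bound the conditional probability that
$$\mathcal E\text{ holds},\qquad J=\{v_{t+1},\dots,v_{t+j}\},\qquad m_t-m_{t+j}\le s. \tag{9}$$
We may assume that $J$ is tame. Under (9) the first $t$ choices lie in $U$, so we may also assume $|U|\ge t$.

Run the selection rule for $t$ steps, computing scores in $G$ but choosing only from $U$. The resulting set $S'$ and last score $m'$ are determined by the exposure. Under (9) this run agrees with the true one. Since scores never increase, every $w\in J$ then satisfies
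$$m'-s\le d(w)-\gamma e(w,S')\le m',\qquad d(w)\ge T_0 .$$
Thus $e(w,L)$ must take one of at most $2s$ known values, all at least $T-O(k)$. By (8) and the monotonicity of binomial probabilities beyond the mode, each value has probability $O(k/(n\kappa))$.

By independence, (9) has conditional probability at most $[O(sk/(n\kappa))]^j$. There are at most $(en/j)^j$ sets $J$, and the lemma follows. ∎

For the rest of this section and in Section 3, $v_1,v_2,\dots$ is the degree order. Let $H_r$ be the graph on $\{1,\dots,r\}$ in which $ij$ is an edge when $v_iv_j\in E$. McKay [6] gives far more general results on subgraphs of graphs with given degrees. We prove directly the case we need.

**LEMMA 6.**

(a) *Let $n^{1/10}\le k=O(\kappa^{2/3})$ and $r\le2k$. Replacing $H_r$ by an independent uniformly random graph changes the law of $(d_1,\dots,d_r,H_r)$ by $o(1)$ in total variation.*

(b) *Let $K=\Theta(\kappa^{2/3})$ and $\lambda=4/(\sqrt3\,\kappa)$. For fixed $h$, the variables $\lambda K(d_i-d_{i+1})$, $K-h\le i<K+h$, converge to independent exponential variables of mean one.*

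*Proof.* For an $r$-set $R$, form $L$ and $U$ with $J=R$, and put $l=|L|$. Let $\Omega_R$ be the event that $R$ is tame, all its degrees lie in $[T_0,\,n/2+\sqrt{n\ln n}]$, and all its vertices precede all vertices of $U$ in the degree order. On $\Omega_R$ we have $R=\{v_1,\dots,v_r\}$. These events are therefore disjoint, and their union contains $\mathcal E$.

(a) Condition on $G-R$, on the edges between $R$ and $U$, and on the degrees of the vertices of $R$. These data determine whether $\Omega_R$ holds, and they determine the order within $R$. Assume $\Omega_R$ holds.

The conditional probability that $G[R]=H$ is proportional to
$$\prod_{v\in R}\binom{l}{x_v-\deg_H v},\qquad x_v=d(v)-e(v,U)=l/2+O(\sqrt{n\ln n}).$$
For $0\le i\le r$,
$$\ln\binom l{x_v-i}=\ln\binom l{x_v}+i\beta_v+O(i^2/n),\qquad \beta_v=\ln\frac{x_v}{l-x_v+1}=O(1/\kappa).$$
The errors total $O(r^3/n)=o(1)$. So, up to $o(1)$ in total variation, the edges $uv$ are independent with log-odds $\beta_u+\beta_v$. The relative entropy of that law with respect to the uniform law is $O(r^2/\kappa^2)=o(1)$. Pinsker's inequality gives (a).

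(b) Take $k=K$ and $r=K+h$. Expose around $R$ and condition on $\Omega_R$. Let $m$ be the largest degree in $U$. On $\mathcal E\cap\Omega_R$ it equals $d_{r+1}$. By Lemma 4(a), we may restrict attention to exposures with
$$m\ge T,\qquad m-n/2\sim\sqrt{(n\ln n)/3}.$$
The degrees in $R$ remain independent. Each is conditioned to lie in an interval with left end $m$ or $m+1$ and right end $n/2+\sqrt{n\ln n}$. By (5) and the relation $\varphi(s)/(1-\Phi(s))\sim s$,
$$P(d(v)=m+i\mid\text{exposure},\Omega_R)\sim 4(m-n/2)/n\sim\lambda$$
uniformly for $1\le i=O(\kappa/K)$. For $i=0$ the probability is $O(\lambda)$.

Since $\lambda K\to0$ and $r\sim K$, the points $\lambda K(d(v)-m)$, $v\in R$, converge to a Poisson process of rate one on $(0,\infty)$. The stated gaps are those between its first $2h+1$ points. ∎

## 3. PERFORMANCE OF THE DEGREE RULE

For $\theta>0$ define
$$\Pi(\theta)=\theta\int_{-\infty}^{\infty}\Phi(x)^2\exp\{-\theta[\,2\varphi(x)+x(2\Phi(x)-1)\,]\}\,dx .$$

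**THEOREM 1.** *Let $K=K(n)$, and let $p_n$ be the probability that the degree rule solves (1).*

(i) *If $K/\kappa^{2/3}\to0$, then $p_n\to1$.*

(ii) *If $K/\kappa^{2/3}\to c\in(0,\infty)$, then $p_n\to\Pi(2c^{3/2}/\sqrt3)$, which lies strictly between zero and one.*

(iii) *If $K/\kappa^{2/3}\to\infty$ and $n-K\to\infty$, then $p_n\to0$.*

*The same limits hold for the probability that the degree rule solves (2).*

*Proof.* Let $S=\{v_1,\dots,v_K\}$, $u_i=v_{K+1-i}$ and $w_j=v_{K+j}$. Write
$$b_t=a_S(v_t)-d_K+K/2=(d_t-d_K)-\big(e(v_t,S)-K/2\big).$$
A separated set solves (2), and a set that solves (2) solves (1). It therefore suffices to bound from below the probabilities that $S$ is separated and that $S$ fails to solve (1).

(i) Put $k=\max(K,\lceil n^{1/10}\rceil)$. Let $\Delta$ be the least number, not smaller than 5, such that
$$|e(v_t,S)-K/2|\le(\Delta/4)\max(1,|t-K|)\quad\text{for all }t\le2k .$$
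It is a function of $H_{2k}$. Suppose that
$$|d_t-d_K|>\Delta|t-K|\quad\text{for all }t\le2k,\ t\ne K. \tag{10}$$
With $\mu=d_K-K/2-\Delta/2$ we get $a_S(u_i)-\mu\ge\Delta i/4$ for all $i$. We also get $\mu-a_S(w_j)\ge\Delta j/4$ when $K+j\le2k$. For the remaining $j$,
$$\mu-a_S(w_j)\ge\mu-d_{2k}>\Delta k-K/2-\Delta/2>K .$$
So (10) implies that $S$ is separated.

By Lemma 6(a), at a cost of $o(1)$ we may replace $H_{2k}$ by a uniform graph independent of $G$. Hoeffding's inequality, summed over $t$, then gives $\mathbb E\Delta=O(\sqrt k)$. Conditional on this graph, Lemma 5 bounds the probability that $\mathcal E$ holds and (10) fails by
$$\min\Big(1,\ 2\sum_{j\ge1}(C\Delta k/\kappa)^j\Big)\le4C\Delta k/\kappa .$$
Thus, after the replacement,
$$P(\mathcal E\text{ holds and (10) fails})=O(k^{3/2}/\kappa), \tag{11}$$
which is $o(1)$.

(ii) Take $k=K$, and now set $\Delta=\kappa/(2CK)=\Theta(\sqrt K)$. By Lemma 5,
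$$P(\mathcal E,\ |d_t-d_K|\le\Delta|t-K|)\le2^{-|t-K|}\qquad(t\le 2K).$$
If $H_{2K}$ is uniform, then $|e(v_t,S)-K/2|>\Delta|t-K|/2$ has probability at most $2\exp(-\Omega(|t-K|^2))$. For $t>2K$ we have $b_t\le d_{2K}-d_K+K/2$.

Hence there are numbers $\epsilon_h\to0$ such that, for each fixed $h$, with probability at least $1-\epsilon_h-o(1)$,
$$\operatorname{sign}(K-t)\,b_t\ge(\Delta/2)\min(|t-K|,K)\quad\text{whenever }|t-K|\ge h. \tag{12}$$

Let $(\tau_i)_{i\in\mathbb Z}$ have $\tau_0=0$ and independent exponential increments of mean one. Let the $\xi_i$ be standard normal variables, independent of each other and of the $\tau_i$. By Lemma 6 and the central limit theorem, any finitely many of the variables $-\lambda Kb_{K+i}$ converge jointly to $\tau_i+\theta\xi_i$, where
$$\theta=\lim\lambda K^{3/2}/2=2c^{3/2}/\sqrt3 .$$
Put $b^+=\min_{t\le K}b_t$ and $b^-=\max_{t>K}b_t$. Since $\lambda K\Delta$ is a positive constant, (12) shows that distant indices do not affect the limits of these extremes. So $-\lambda K(b^+,b^-)$ converges to
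$$(X,Y)=\Big(\max_{i\le0}(\tau_i+\theta\xi_i),\ \min_{i\ge1}(\tau_i+\theta\xi_i)\Big).$$

The variables $X$ and $Y$ are independent. The number of indices $i<0$ with $\tau_i+\theta\xi_i>x$ is Poisson with mean $\mathbb E(\theta\xi_0-x)^+$. The number of indices $i>0$ with $\tau_i+\theta\xi_i\le x$ is Poisson with mean $\mathbb E(x-\theta\xi_0)^+$. Thus
$$P(X<x)=\Phi(x/\theta)e^{-\mathbb E(\theta\xi_0-x)^+},\qquad P(Y>x)=e^{-\mathbb E(x-\theta\xi_0)^+}.$$
Both laws are continuous and have full support, and
$$P(X<Y)=\int\Phi(x/\theta)^2e^{-\mathbb E|\theta\xi_0-x|}\,dx=\Pi(\theta)\in(0,1).$$

If $b^+<b^-$, then $S$ is not optimal, by (3). It remains to show that $b^+>b^-$ implies separation, except with probability $o(1)$.

Given $\epsilon>0$, choose $\delta,A>0$ so that, with probability at least $1-\epsilon-o(1)$,
$$|b^+-b^-|\ge\delta\sqrt K,\qquad |b^\pm|\le A\sqrt K.$$
Then choose a fixed $h$ with $\epsilon_h\le\epsilon$ and $\Delta h\ge4A\sqrt K$ for large $n$. Suppose these bounds and (12) hold, and that $b^+>b^-$. Put $\nu=(b^++b^-)/2$.

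For $|t-K|<h$ we have $|b_t-\nu|\ge\delta\sqrt K/2$. For all other $t$ we have $|b_t-\nu|\ge(\Delta/4)\min(|t-K|,K)$. So (4) holds for large $n$, with $\mu=d_K-K/2+\nu$.

(iii) Put $k=\min(K,n-K)$ and fix $h$. By passing to subsequences, we need consider only two cases.

*Case 1* ($k<n^{1/4}$). Here $k=n-K\to\infty$. The set $S$ is optimal only if $V-S$ spans the fewest edges among all $k$-sets. Divide the last $hk$ vertices of the degree order into $h$ consecutive blocks of size $k$. Apply Lemma 6(a), with parameter $\lceil n^{0.3}\rceil$, to the complementary graph with its labels reversed.

Up to $o(1)$ in total variation, the numbers of edges in the blocks are independent, identically distributed binomial variables. Their largest point probability tends to zero. Hence $p_n\le1/h+o(1)$.

*Case 2* ($k\ge n^{1/4}$). Let $D(u,w)$ be the set of vertices other than $u,w$ that are adjacent to exactly one of them. We claim that, for almost all graphs, every $D(u,w)$ has $(1/2+o(1))n$ members, at least $k/5$ of them in $S$ and at least $k/5$ outside $S$.

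The first assertion follows from Hoeffding's inequality. For the second, let $F$ consist of the $\lfloor k/2\rfloor$ vertices of largest degree in $G-\{u,w\}$. It is independent of $D(u,w)$, so $|F\cap D(u,w)|\ge k/5$ with probability $1-e^{-\Omega(k)}$. Members of $F$ have degree at least $d_{\lfloor k/2\rfloor+2}-2$, which exceeds $d_k$ by Lemma 4(a). Thus $F\subseteq S$. The third assertion follows by complementation.

Now let $W=\{u_1,w_1,\dots,u_h,w_h\}$ and $D_i=D(u_i,w_i)-W$. We use a standard degree-preserving switching. Condition on the following data:

- all labeled degrees;
- the edges inside $W$ and inside $V-W$;
- the number of edges from each $x\notin W$ to each pair $\{u_i,w_i\}$.

The neighborhoods of the $u_i$ in the sets $D_i$ are then independent uniform subsets of prescribed sizes $r_i$, where
$$2r_i-|D_i|=d(u_i)-d(w_i)+O(h).$$
Put $q_i=|D_i-S|$. Then
$$a_S(u_i)-a_S(w_i)=2Y_i-q_i+O(h),$$
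where the $Y_i=e(u_i,D_i-S)$ are independent hypergeometric variables. By the claim and (6), their variances are $\Omega(k)$. Hence they are asymptotically normal.

The conditional mean of $2Y_i-q_i$ is $q_i(2r_i-|D_i|)/|D_i|$. We bound it by Lemma 4(b). If $K\le n/2$, it is $O_P(1+\sigma_K/K)$, and $\sigma_K/K^{3/2}\to0$ by hypothesis. If $K>n/2$, then $q_i\le k$ and the mean is $O_P(1)$. In both cases the mean is negligible compared with the standard deviation.

So each pair gives an improving exchange with conditional probability tending to $1/2$, independently of the others. Thus $p_n\le2^{-h}+o(1)$.

Letting $h\to\infty$ completes both cases. ∎

The threshold is lower when one graph must serve for all $K$.

**THEOREM 2.** *The probability that the degree rule solves (1) for every $K\le K_0$ tends to one if $K_0/\kappa^{2/5}\to0$. It tends to zero if $K_0/\kappa^{2/5}\to\infty$, $K_0\le n$. The same is true for (2).*

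*Proof.* For the first assertion take $k=\max(K_0,\lceil n^{1/10}\rceil)$. The bound (11) is uniform in $K\le k$. The event $\mathcal E$ and the replacement of $H_{2k}$ are common to all these $K$. So the probability of any failure is $O(k^{5/2}/\kappa)+o(1)=o(1)$.

For the second assertion we may assume $K_0\le n^{1/4}$. Fix $h$. By Lemma 4(c), for almost all graphs we can select from the degree sequence $h$ even values $K\in[K_0/2,K_0]$ with $d_K-d_{K+1}\le\sqrt{K_0}$. For these values, write $S_K=\{v_1,\dots,v_K\}$ and consider
$$\frac{e(v_K,S_K)-e(v_{K+1},S_K)}{\sqrt{K/2}} .$$
By Lemma 6(a), these variables converge to independent standard normal variables, since they share only boundedly many vertex pairs. If one of them exceeds 2, then (3) shows that $S_K$ is not optimal. The probability of success is thus at most $\Phi(2)^h+o(1)$, and $h$ is arbitrary. ∎

## 4. EXACTNESS OF THE LINEAR PROGRAMMING RELAXATION

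Between $\kappa^{2/3}$ and $\kappa$ a separated set still exists, although the degree rule no longer finds it.

**THEOREM 3.** *Let $K=K(n)=o(\kappa)$. For almost all graphs:*

(a) *Problem (2) has a unique optimal solution, and it is integral.*

(b) *The min–max formula of Lemma 1(b) holds.*

(c) *The greedy algorithm, with any tie-breaking, and the interchange algorithm, from any start, find the optimal solution.*

*If $K_0=o(\kappa^{1/2})$, then for almost all graphs these conclusions hold simultaneously for all $K\le K_0$.*

*Proof.* Put $k=\max(K,\lceil n^{1/10}\rceil)$, and apply Lemma 5 to the greedy gains with $s=3j$. The probability that $\mathcal E$ holds and the hypothesis of Lemma 2 fails is at most
$$2\sum_{j\ge1}(3Ck/\kappa)^j=O(k/\kappa)=o(1).$$
Lemmas 2 and 1 give (a)–(c).

For the last assertion take $k=\max(K_0,\lceil n^{1/10}\rceil)$ and sum over $K\le K_0$. The total is $O(k^2/\kappa)=o(1)$. ∎

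For a given sequence $K(n)\le n/2$, the condition $K=o(\kappa)$ cannot be weakened.

**THEOREM 4.** *Let $K=K(n)\le n/2$, and fix $\delta>0$.*

(i) *If $K\ge(1+\delta)\kappa$, then $Z^{LP}-Z\ge c_\delta K^2$ for almost all graphs, where $c_\delta>0$ is a constant.*

(ii) *If $K\le\kappa$, then $Z^{LP}-Z=o(K^2)$ for almost all graphs.*

(iii) *If $K\ge\delta\kappa$, then $\limsup P(Z=Z^{LP})<1$.*

*Proof.* (i) Choose $\epsilon\in(0,1/2)$ so that
$$g=\frac1{2(1-\epsilon)(1+\delta)}<\frac12,$$
and put $j=\lfloor\epsilon K\rfloor$. Since $z(S)=\sum_{v\in S}d(v)-e(S,S)/2$, (7) gives
$$Z\le d_1+\dots+d_K-K^2/4+o(K^2).$$

Set $y=1$ on the first $K-j$ vertices of the degree order, $y=1/2$ on the next $2j$, and $y=0$ elsewhere. We have
$$f(y)=\sum_vd(v)y_v-\sum_{uv\in E}(y_u+y_v-1)^+ .$$
By (7), the last sum is $(K^2-j^2)/4+o(K^2)$. Therefore
$$Z^{LP}-Z\ge \frac{j^2}4-\frac12\sum_{i=1}^j(d_{K+1-i}-d_{K+i})-o(K^2).$$

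The derivative of $x\mapsto\frac12\sqrt n\,\psi(x/n)$ has absolute value $1/[2\sqrt n\,\varphi(\psi(x/n))]$. For fixed $a>0$ we have $\varphi(\psi(a\kappa/n))\sim a/\sqrt n$. So on $[(1-\epsilon)K,\,3n/4]$ this absolute value is at most $g+o(1)$.

Because $K\ge\kappa$, the error in Lemma 4(a) is $o(K)$ at the ranks concerned. Hence the sum over $i$ is at most $gj^2+o(K^2)$, and
$$Z^{LP}-Z\ge(1/4-g/2)j^2-o(K^2).$$

(ii) By Theorem 3 and passage to subsequences, we may assume $K/\kappa\to c\in(0,1]$. Let $S$ be given by the degree rule, and put $\mu=d_K-K/2$. For $A\subseteq S$ and $B\subseteq V-S$ define
$$\Gamma(A,B)=e(A,B)-\sum_{u\in A}(a_S(u)-\mu)-\sum_{w\in B}(\mu-a_S(w)).$$
For a feasible $y$, let $A_s=\{u\in S:1-y_u>s\}$ and $B_s=\{w\notin S:y_w>s\}$.

Consider the contribution of each edge to $f(y)-z(S)$. An edge inside $S$ contributes at most zero. An edge $ww'$ outside $S$ contributes at most $y_w+y_{w'}$. An edge $uw$ with $u\in S$, $w\notin S$ contributes $-(1-y_u)+\min(1-y_u,y_w)$. Since $\int_0^1|A_s|\,ds=\int_0^1|B_s|\,ds$, we obtain
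$$f(y)-z(S)\le\int_0^1\Gamma(A_s,B_s)\,ds .$$
It remains to show that $\max\Gamma\le o(K^2)$.

By Lemma 4(a), for fixed $x>0$,
$$d_{\lceil xK\rceil}-d_K=-\frac K{2c}\ln x+o(K). \tag{13}$$
A vertex $w\in B$ contributes at most $d(w)-\mu$ to $\Gamma$. By (13) this is negative when $w$ has rank above $3K$, so we may discard such vertices.

Write $|A|=\alpha K$ and $|B|=\beta K$, where $\alpha\le1$ and $\beta\le2$. Put $\chi(x)=x\ln x-x+1$. From (7), (13), the monotonicity of the $d_i$ and $c\le1$, we get uniformly
$$\Gamma(A,B)\le\tfrac12K^2\big[\alpha\beta-\chi(1-\alpha)-\chi(1+\beta)\big]+o(K^2).$$
The bracket is nonpositive, because
$$\alpha\beta-\chi(1+\beta)\le e^\alpha-1-\alpha=\sum_{i\ge2}\frac{\alpha^i}{i!}\le\sum_{i\ge2}\frac{\alpha^i}{i(i-1)}=\chi(1-\alpha).$$

(iii) By (i) we may assume $\delta\kappa\le K\le2\kappa$. We convert instances with $Z=Z^{LP}$ into instances with $Z<Z^{LP}$, losing only a constant factor in probability. Raising the weights of an optimal set to protect it from competitors is an idea from the isolation lemma [8] and the analysis of winner gaps [2].

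*Conditioning.* Take $k=K$ in the construction preceding Lemma 5. Fix a set $R$ with $|R|\le MK$, expose around it, and condition on $R$ being the set of vertices of degree at least $T_0$. Apart from cases of total probability $o(1)$, the set $R$ is tame and $G[R]$ satisfies (7).

Under the conditional law $P'$, the coordinates of $\omega=(d(v))_{v\in R}$ are independent. By (8) and the formula for consecutive binomial probabilities,
$$P'(d(v)=x)=\Theta(1/\kappa)\qquad\text{for }T_0\le x\le T+O(\kappa), \tag{14}$$
$$P'(d(v)=x+20)\ge e^{-O(1/\kappa)}P'(d(v)=x)\qquad\text{for }T_0\le x\le n/2+\sqrt{n\ln n}. \tag{15}$$
On subsets of $R$, the function $z$ depends only on $\omega$.

By (5) and Lemma 3, there is a constant $C_0$ such that $d_K\le T+C_0\kappa$ for almost all graphs. Let $\mathcal A$ be the set of $\omega$ with both of the following properties:

- $d_{2K}\ge T$, $\ d_K\le T+C_0\kappa$ and $d_1\le n/2+\sqrt{n\ln n}$;
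- for some real $\mu$, a $K$-set $S\subseteq R$ maximizes $z(S')-\mu|S'|$ over all $S'\subseteq R$.

By (3), if more than $K$ vertices have degree at least $T$, then every optimal $K$-set lies in $R$. If also $Z=Z^{LP}$, a Lagrange multiplier for the constraint $\sum y_v=K$ supplies the second property. So the average of $P'(\mathcal A)$ over the conditioning is at least $P(Z=Z^{LP})-o(1)$.

For each $\omega\in\mathcal A$ fix one pair $(S,\mu)$. Adding or deleting a vertex shows that $a_S(w)\le\mu\le a_S(u)$ for $u\in S$ and $w\in R-S$. Hence $T-K\le\mu\le d_K$.

*The conversion.* A *star* is a set $J=\{x,x_1,x_2,x_3\}$ with a designated center $x$ adjacent to the other three vertices, where $x,x_1\in S$ and $x_2,x_3\in R-S$. By (7), all but $o(K)$ vertices of $S$ have at least $K/3$ neighbors in each of $S$ and $R-S$. So there are at least $K^4/60$ stars for large $n$.

Given a star, put $S_0=S-J$ and $\nu=\lceil\mu\rceil+10$. Define $\omega'$ by raising each degree in $S_0$ by 20, and by setting the degrees in $J$ so that
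$$a'_{S_0}(x)=\nu+1,\qquad a'_{S_0}(x_i)=\nu\quad(i=1,2,3).$$
Here $a'$ and $z'$ refer to $\omega'$. The new degrees in $J$ lie in the range of (14).

We show that $\omega'$ forces $Z<Z^{LP}$. At least $2K-4$ degrees are still at least $T$, so the optimal $K$-sets lie in $R$. Write any $K$-subset of $R$ as $F\cup I$, with $F\subseteq R-J$ and $I\subseteq J$. Put $D=|F\triangle S_0|$.

Comparing $S$ with $F\cup\{x,x_1\}$ under $\omega$ gives
$$z(F)-z(S_0)\le\mu(|F|-|S_0|)+2D .$$
The conversion lowers the left side by $20|S_0-F|$. Since $10\le\nu-\mu<11$, it follows that
$$z'(F)-z'(S_0)\le\nu(|F|-|S_0|)-7D .$$
Adding $I$ to $F$ gains at most $\nu|I|+4D$, plus one if $I=\{x\}$. Thus
$$z'(F\cup I)\le z'(S_0)+2\nu-3D+\mathbf 1[I=\{x\}].$$
If $D=0$ then $|I|=2$. Consequently the optimal value is $z'(S_0)+2\nu$. Every optimal set has $F=S_0$, and each of the sets $S_0\cup\{x,x_i\}$ is optimal. But taking $y=1$ on $S_0$ and $y=1/2$ on $J$ gives the larger value $z'(S_0)+2\nu+1/2$.

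*Counting.* The vector $\omega'$ determines $S_0\cup J$, as the union of its optimal sets. The value of $a'_{S_0\cup J}$ is at least $\mu+18$ on $S_0$ and less than $\mu+12$ on $J$. Hence $\omega'$ determines $J$, $S_0$, the center $x$, and all coordinates of $\omega$ outside $J$.

By (14) and (15), the sum of $P'(\omega)$ over all pairs $(\omega,\text{star})$ that produce a given $\omega'$ is at most
$$e^{O(K/\kappa)}\,O(\kappa^4)\,P'(\omega').$$
Summing over $\omega'$ gives
$$(K^4/60)\,P'(\mathcal A)\le O(\kappa^4)\,P'(Z<Z^{LP}).$$
Averaging over the conditioning, we obtain
$$P(Z<Z^{LP})\ge c'\,P(Z=Z^{LP})-o(1)$$
for a constant $c'=c'(\delta)>0$. This proves (iii). ∎

Combining Theorems 1, 3 and 4(iii), and passing to subsequences, gives

**COROLLARY 1.** *Let $K=K(n)\le n/2$. The degree rule solves (1) for almost all graphs if and only if $K=o((n/\ln n)^{1/3})$. The equality $Z=Z^{LP}$ holds for almost all graphs if and only if $K=o((n/\ln n)^{1/2})$.*
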